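# The Query Complexity of Imputing Rényi Fairness for Stragglers with Smooth Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When a client misses a round of fairness-aware federated learning, the server can fill in its fairness statistics from a similar client. The existing guarantee for this step rests on a condition that forces convexity. We ask whether *any* local training rule makes such imputation correct without convexity.

Clients have $L$-smooth losses on $\mathbb R^d$ with initial gap $\Delta$. They share a random seed, access their loss and prediction table through local queries, and must return an $\epsilon$-stationary point. Let $\kappa=L\Delta/\epsilon^2$ be large. Consider binary labels and attributes, a common $(L/\epsilon)$-Lipschitz table, constant imputation accuracy, and clients whose gradients differ by at most $\zeta$. For $Ce^{-c\kappa}\le\zeta/\epsilon\le c$, we prove that the worst-case number $N$ of queries per client satisfies

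$$c\,d\,(\zeta/\epsilon)^2-\log d\;\le\;\log N\;\le\;C\kappa\,d\,(\zeta/\epsilon)^2+C\log\kappa .$$

Below the lower bound, every rule fails as badly as possible on some pair of clients: one trains a model of Rényi correlation $0$, and the other a model of Rényi correlation $1$. The upper bound comes from selecting among rare outcomes of noisy gradient descent. For $\zeta/\epsilon\le e^{-C\kappa}$, plain gradient descent suffices. The factor $\kappa$ between the two bounds remains open.

## 1 INTRODUCTION

Group fairness is a property of a whole population, so a federated system must assemble it from statistics reported by its clients. FedRényi [Ma et al., 2025] does this for the Rényi correlation between predictions and a sensitive attribute [Baharlouei et al., 2020]. Each client trains locally and reports prediction frequencies. If a client is late, the server replaces its report by those of similar clients.

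This replacement needs similar clients to *remain* similar after training. Ma et al. aim to show this for non-convex losses. Their Proposition 2 bounds the error in the imputed statistics, and their Theorem 2 carries it to the global fairness estimate. Both results assume co-coercive gradients. A co-coercive gradient is monotone, so the loss is convex, and the non-convex case is left open.

Gradient descent is known to lack good stability bounds without convexity, but that does not settle the matter. The system designer may choose another training rule, add noise and share seeds. Moreover, the server needs only a few numbers from a straggler, and two very different models can be equally fair. So we ask: *can some training rule make a straggler's Rényi statistics predictable from a neighbor's, and how much local computation does it take?*

We show that such rules exist in every dimension, and that they are necessarily expensive. Up to a factor $\sqrt\kappa$, and above a floor of $e^{-\Theta(\kappa)}$, a budget of $N$ queries tolerates a relative gradient gap of $\sqrt{\log N/d}$. This holds in the setting of the abstract, for $\max\{d,C\kappa^2\}\le N\le e^{cd}$.

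**Contributions:**

- We prove a lower bound against all randomized rules, with shared seeds and derivatives of every order (Theorem 1). For large $\kappa$ and $(L/\epsilon)$-Lipschitz tables, a relative gap of order $\max\{e^{-c\kappa},\sqrt{\log(dN)/d}\}$ can move the Rényi correlation from $0$ to $1$. No imputation scheme at the server repairs this, even with exact population statistics (Corollary 1).
- We give a rule whose tolerance grows as $\sqrt{\log N/(\kappa d)}$ for tables of fixed size and fixed accuracy (Theorem 2). Exhaustive search tolerates a constant relative gap. The obstruction is therefore computational.
- Together these determine the exponent of the query complexity up to a factor $\kappa$ and additive logarithms (Corollary 2). At a small constant relative gap, and for large $\kappa$ and $d$, the complexity lies between $e^{cd}$ and $\kappa^{Cd}$.

## 2 RELATED WORK

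**Fairness and stragglers in FL.** The closest work is Ma et al. [2025], whose imputation step is our subject. Wang and Xu [2022] also substitute similar clients for missing ones, with the aim of convergence. Experiments show that models of similar accuracy can differ in fairness and other behavior [D'Amour et al., 2022, Ganesh et al., 2023]. Our lower bound shows that, in the worst case, no efficient training rule removes this effect.

**Stability and reproducibility.** Hardt et al. [2016] bound the expansion of gradient steps, and our Theorem 2(a) is their argument. Ahn et al. [2022] and Zhang et al. [2023] study the reproducibility of *parameters* in convex problems. Ahn et al. mention reproducibility of predictions as an alternative notion. Replicability [Impagliazzo et al., 2022, Bun et al., 2023] asks for identical outputs under a shared seed. Huang and Sellke [2025] show that stable algorithms cannot find strict local optima of certain spin glasses. We require only first-order stationarity and agreement of a few statistics. We know of no earlier exponential query lower bound, or trade-off between queries and tolerance, for this task.

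**Techniques.** Our lower bound adapts the chain function and soft projection of Carmon et al. [2020], and hides directions by random rotation as in Woodworth and Srebro [2016]. It splices functions in the manner of Whitney [1934]. The new step is to splice two copies of the chain whose angles double from link to link.

Our algorithm uses the Rényi-divergence analysis of Gaussian noise [Bun and Steinke, 2016], the exponential mechanism [McSherry and Talwar, 2007], and correlated sampling. Selection among repeated private runs was studied by Liu and Talwar [2019]. Here repetition serves to *increase* the tolerated perturbation.

## 3 BACKGROUND AND MOTIVATION

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm otherwise. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. Throughout, $\kappa=L\Delta/\epsilon^2\ge1$. Appendix A lists the main symbols.

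**Rényi Fair Inference.** The Rényi correlation of a prediction $\widehat Y$ and an attribute $S$ is the largest Pearson correlation between a function of $\widehat Y$ and a function of $S$. It is determined by the *prediction table* $(\mathbb P[\widehat Y=i,S=p])_{i,p}$. We write $\varphi(\theta)\in[0,1]^q$ for the table of the model $\theta$, whose predictions may be randomized. The global table is the weighted average of the clients' tables.

For $\rho\in[0,1]$, let $\mathsf T(\rho)$ be the $2\times2$ table with diagonal entries $(1+\rho)/4$ and off-diagonal entries $(1-\rho)/4$. Its Rényi correlation is $\rho$, and $\mathsf T$ is affine in $\rho$.

**Federated Learning.** Training starts from a broadcast model, which we take to be $0$. A *client* is a pair $(F,\varphi)$ with two properties:

- The local objective $F:\mathbb R^d\to\mathbb R$ is $L$-smooth, and $F(0)-\inf F\le\Delta$. It may include a fairness regularizer.
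- The table satisfies $\|\varphi(\theta)-\varphi(\theta')\|_\infty\le G\|\theta-\theta'\|$. This corresponds to Assumption 2 of Ma et al. [2025].

Two clients are *$(\zeta,\beta)$-close* if for all $\theta$,

$$\|\nabla F(\theta)-\nabla F'(\theta)\|\le\zeta,\qquad \|\varphi(\theta)-\varphi'(\theta)\|_\infty\le\beta .$$

An *$N$-query rule* is a measurable procedure that reads a random seed, makes at most $N$ adaptive queries and returns a model. A query at $\theta$ reveals the values of $F$ and $\varphi$ at $\theta$, and all their derivatives that exist there. All clients use the same rule and the same seed. The rule is *valid* if, for every client, its output satisfies $\|\nabla F(\theta)\|\le\epsilon$ with probability at least $0.99$.

## 4 IMPUTING THE RÉNYI STATISTICS OF STRAGGLERS

We first define the goal. We then give the lower bound, the algorithm and the resulting query complexity. All proofs are in Appendix B.

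### 4.1 PREDICTABLE TRAINING

**Definition 1.** A rule is *$(\zeta,\beta,\alpha)$-predictable* if the outputs $\theta,\theta'$ of any two $(\zeta,\beta)$-close clients satisfy

$$\mathbb P\big[\|\varphi(\theta)-\varphi'(\theta')\|_\infty>\alpha\big]\le\alpha .$$

The two models may be arbitrarily far apart. Predictability is enough for the server. Suppose the stragglers have total weight $\gamma$, and each has a close responding neighbor that is fixed independently of the seed. Copying the neighbors' tables then gives the global table with expected $\ell_\infty$ error at most $2\alpha\gamma$.

### 4.2 LIMITS OF IMPUTATION

#### 4.2.1 Construction

We use a loss whose stationary points can be reached only by moving along a sequence of orthogonal directions. The neighbor follows directions $a_0,a_1,\dots$, and the straggler follows $a_0',a_1',\dots$. The angle between $a_0$ and $a_0'$ is tiny. The later angles double until they reach $\pi/2$, and the Rényi correlation measures progress along the last directions $a_j'$.

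The doubling is slow enough that both sequences fit into two smooth losses whose gradients differ only on the scale of the first angle. Either client could in principle reach the other's solutions. However, it would have to guess a hidden direction, and $N$ guesses achieve an overlap of only about $\sqrt{\log N/d}$.

#### 4.2.2 Theoretical Analysis

**Theorem 1.** *(Failure of every query-bounded rule) Suppose $\kappa\ge C$, $G\ge C\sqrt{L/\Delta}$ and $\log(dN)\le cd$. Define*

$$\zeta_0=C\max\Big\{\epsilon,\frac LG\Big\}\cdot\max\Big\{e^{-c\kappa},\sqrt{\frac{\log(dN)}d}\Big\}.$$

*For every valid $N$-query rule there are two $(\zeta_0,0)$-close clients, with a common table $\varphi(\theta)=\mathsf T(\rho(\theta))$, whose outputs satisfy*

$$\mathbb P\big[\rho(\theta)=0\ \text{ and }\ \rho(\theta')=1\big]\ge0.97 .$$

**Remark 1.** The two clients have the same table at every parameter, and there is no sampling error. The proof also gives $\|\nabla^2(\rho^2)\|\le CG^2$. So for any $\lambda\le L/G^2$, both objectives have the FedRényi form, namely a $CL$-smooth loss plus $\lambda\rho^2$. The losses are worst-case smooth functions. We make no claim about a particular architecture.

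**Corollary 1.** *(Consequences for the server) Fix a valid $N$-query rule under the assumptions of Theorem 1.*

*(i) Let one straggler of weight $\gamma\in(0,1)$ be $(\zeta_0,0)$-close to all other clients. Let the server estimate the Rényi correlation of the global table of the trained local models, using the seed and complete descriptions of all responding clients. For every such estimator, there is a federation on which its error is at least $\gamma/2$ with probability at least $0.48$.*

*(ii) For every $0<\zeta\le\zeta_0$, there are two $(\zeta,0)$-close clients with $\mathbb E|\rho(\theta)-\rho(\theta')|\ge0.48\,\zeta/\zeta_0$.*

**Remark 2.** Part (i) covers every choice of neighbors, similarity weights and averaging. By part (ii), when $G\ge L/\epsilon$, any bound on the imputation error that is linear in $\zeta/\epsilon$ must carry a factor of order at least $\min\{e^{c\kappa},\sqrt{d/\log(dN)}\}$.

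### 4.3 BUYING PREDICTABILITY WITH COMPUTATION

#### 4.3.1 Algorithm Design

Once $\zeta$ is much larger than $\epsilon/\sqrt d$, noisy gradient descent can have almost disjoint typical outcomes on two close clients. A typical outcome of one client is still a *rare* outcome of the other, and enough repetitions will find it. We therefore score each candidate table by how rare it is, on a scale where the scores of close clients nearly agree.

Fix $\alpha\in(0,1/10]$. Let $\mathcal Y$ be a grid of at most $(3/\alpha)^q$ points, such that every point of $[0,1]^q$ is within $\alpha/4$ of the grid in $\ell_\infty$. For $v\in\mathcal Y$ and $t\ge0$, define

$$W(v,t)=\{\theta:\ \|\nabla F(\theta)\|\le t\epsilon,\ \ \|\varphi(\theta)-v\|_\infty\le t\alpha/2\}.$$

Set $M=\lceil64\kappa\rceil$, $\sigma^2=\epsilon^2/(16L^2d)$, $n=\lfloor N/(M+1)\rfloor$ and $\tau=2\log(100|\mathcal Y|/\alpha)$.

> **Algorithm 1** Predictable Local Training
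>
> 1. Perform $n$ independent runs of $\theta_{j+1}=\theta_j-\nabla F(\theta_j)/L+\mathcal N(0,\sigma^2I)$ from $\theta_0=0$. From each run keep $\theta_j$, for an independent uniform $j\in\{1,\dots,M\}$. Let $\widehat P$ be the empirical law of the kept points.
> 2. For each $v\in\mathcal Y$, compute $s(v)=\min\big\{1,\ \inf\{t\ge\frac12:\widehat P(W(v,t))\ge n^{-t^2/4}\}\big\}$.
> 3. Draw independent standard exponentials $(E_v)_{v\in\mathcal Y}$ from the shared seed. Choose $\hat v$ to minimize $\tau s(v)+\log E_v$.
> 4. Return a kept point in $W(\hat v,1)$, or $0$ if there is none.

#### 4.3.2 Theoretical Analysis

**Theorem 2.** *(Predictable rules) Let $\alpha\in(0,1/10]$, $\ell=q\log(2/\alpha)$ and $\beta\le c\alpha^2/\ell$. A valid $(\zeta,\beta,\alpha)$-predictable $N$-query rule exists in each of the following cases.*

*(a) Randomly stopped gradient descent: $N\ge200\kappa$ and $\zeta\le\frac{\alpha L}{2G}\,2^{-200\kappa}$.*

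*(b) Algorithm 1: $N\ge\kappa^2e^{C\ell}$ and*

$$\zeta\le\frac{c\alpha}{\ell}\,\epsilon\,\min\Big\{1,\sqrt{\frac{\log N}{\kappa d}}\Big\}.$$

*(c) Exhaustive search: $N\ge(1+32\kappa)^d$ and $\zeta\le c\alpha\epsilon/\ell$.*

**Remark 3.** Parts (b) and (c) do not use the Lipschitz property of the table. Part (c) shows that the hard pairs of Theorem 1 contain enough information for agreement. What a client lacks is the means to find it.

### 4.4 THE QUERY COMPLEXITY

**Corollary 2.** *(Cost of imputation) Let $q=4$, $G=L/\epsilon$ and $\kappa\ge C$. Let $N^*(\zeta)$ be the least $N$ for which a valid $(\zeta,0,1/10)$-predictable $N$-query rule exists. If $\zeta/\epsilon\le e^{-C\kappa}$, then $N^*(\zeta)\le\lceil200\kappa\rceil$. If $Ce^{-c\kappa}\le\zeta/\epsilon\le c$, then*

$$c\,d\,\frac{\zeta^2}{\epsilon^2}-\log d\ \le\ \log N^*(\zeta)\ \le\ C\min\Big\{\kappa d\,\frac{\zeta^2}{\epsilon^2}+\log\kappa,\ \ d\log\kappa\Big\}.$$

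**Remark 4.** Equivalently, for $\max\{d,C\kappa^2\}\le N\le e^{cd}$, the supremum $\zeta^*$ of the gaps that an $N$-query rule can tolerate satisfies

$$c\max\Big\{e^{-C\kappa},\sqrt{\frac{\log N}{\kappa d}}\Big\}\le\frac{\zeta^*}\epsilon\le C\max\Big\{e^{-c\kappa},\sqrt{\frac{\log N}{d}}\Big\}.$$

This also quantifies the use of pre-training, which Ma et al. [2025] recommend. Pre-training lowers $\Delta$ and hence $\kappa$. For polynomial budgets, a constant tolerance in all dimensions is possible when $\kappa$ is bounded, and impossible when $\kappa\to\infty$.

## 5 CONCLUSION

For smooth non-convex losses, the Rényi statistics of a straggler can be made predictable from those of a close neighbor. In the worst case, this takes a number of local queries exponential in $d\zeta^2/\epsilon^2$, unless the relative gap is exponentially small in $\kappa$. With fewer queries, every valid rule lets some pair of close clients reach opposite extremes of fairness.

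Two questions remain. We have not closed the factor $\kappa$ in the exponent of Corollary 2. We also do not know which non-convex model classes have enough structure to escape the lower bound.

---

# Supplementary Material

## A MATHEMATICAL NOTATIONS

| Notation | Meaning |
|---|---|
| $F,\ \varphi,\ \rho$ | Local objective, prediction table, Rényi correlation |
| $L,\ \Delta,\ G$ | Smoothness, initial gap, Lipschitz constant of the table |
| $\epsilon,\ \kappa$ | Stationarity target, and $L\Delta/\epsilon^2$ |
| $\zeta,\ \beta,\ \alpha$ | Gradient gap, table gap, imputation accuracy |
| $d,\ q,\ N$ | Model dimension, table size, query budget |
| $g,\ T=2J$ | Chain function and its length |
| $A,A';\ B,B'$ | Visible frames; hidden frames |
| $\delta_j,\ \eta,\ R$ | Angles, hiding width, projection radius |

## B THEORETICAL ANALYSIS

### B.1 PROOFS FOR SECTION 4.2.2

#### B.1.1 Proof of Theorem 1

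We define the instance in normalized units, state three lemmas, and then prove the theorem. Let $J\ge7$ be an integer, and let $T=2J$, $d\ge4(T+1)$ and $2^{-J}\le\eta\le1/100$. No constant below depends on these parameters.

**The chain.** Fix smooth nondecreasing functions $\psi,\Phi:\mathbb R\to\mathbb R$ such that:

- $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$;
- $\Phi>0$, $\Phi'=1$ on $[-1,1]$, and $\Phi'=0$ outside $(-2,2)$.

For $\xi=(\xi_0,\dots,\xi_T)$, write $\bar\xi_0=\xi_0/\sqrt T$ and $\bar\xi_j=\xi_j$ for $j\ge1$. Define

$$g(\xi)=-\sqrt T\,\Phi(\bar\xi_0)-\sum_{j=1}^T\Big[\psi(\bar\xi_{j-1})\Phi(\xi_j)-\psi(-\bar\xi_{j-1})\Phi(-\xi_j)\Big].$$

Each summand contributes a nonpositive amount to every partial derivative, and the Hessian is tridiagonal. Direct differentiation gives the following properties.

- **(g1)** $|g|\le CT$, $|\partial_jg|\le C$ and $\|\nabla^2g\|\le C$.
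- **(g2)** $\partial_jg=0$ if $|\bar\xi_j|\ge2$.
- **(g3)** For $j\ge1$, $\partial_jg=0$ if $|\bar\xi_{j-1}|,|\bar\xi_j|\le1/2$. Hence $|\partial_jg|\le C(|\bar\xi_{j-1}|+|\bar\xi_j|)$.
- **(g4)** If $j$ is the first index with $|\bar\xi_j|<1$, then $\partial_jg\le-1$.

**The frames.** Let $A=(a_0,\dots,a_T)$ and $B=(b_0,\dots,b_T)$ together have orthonormal columns in $\mathbb R^d$. Set

$$\delta_0=\frac{100\eta}{\sqrt T},\qquad \delta_j=\min\{\pi/2,\ 2^{j-1}\cdot100\eta\}\quad(j\ge1).$$

Define $A',B'$ by

$$a_j'=\cos\delta_j\,a_j+\sin\delta_j\,b_j,\qquad b_j'=-\sin\delta_j\,a_j+\cos\delta_j\,b_j .$$

For $j>J$ we have $\delta_j=\pi/2$, so $a_j'=b_j$.

**The splice.** For $y\in\mathbb R^d$, let

$$D(y)=g(A'^\top y)-g(A^\top y),\qquad h(y)^2=\|B^\top y\|^2+\|B'^\top y\|^2 .$$

Define two switches,

$$\omega=\psi\Big(\frac{h^2}{20\eta^2}\Big),\qquad \chi=\omega\cdot\psi\Big(\frac14+\frac{\|B^\top y\|^2}{h^2}\Big).$$

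Both vanish for $h^2\le10\eta^2$, and we set $\chi=0$ at $h=0$. The spliced functions are

$$H(y)=g(A^\top y)+\chi(y)D(y),\qquad H'(y)=H(y)+(1-\omega(y))D(y).$$

Since $0\le\chi\le\omega\le1$, both are pointwise convex combinations of $g(A^\top y)$ and $g(A'^\top y)$.

**The clients.** Let $R=C_1\sqrt T$, where $C_1\ge8$ is a large absolute constant. Fix a smooth $p:[0,\infty)\to[0,2]$ with $p(t)=t$ on $[0,1]$, $0\le p'\le1$, and $p$ eventually constant. Put $\Pi(x)=R\,p(\|x\|/R)\,x/\|x\|$. Then $\Pi(x)=x$ for $\|x\|\le R$, and $\|\Pi(x)\|\le2R$. The first and second derivatives of $\Pi$ have norms at most $1$ and $C/R$.

With $Q(x)=\frac12(\|x\|-R/2)_+^2$, define

$$F=H\circ\Pi+Q,\qquad F'=H'\circ\Pi+Q,$$

$$\rho(x)=\frac1J\sum_{j=J+1}^{T}\Big[\psi(\langle a_j',\Pi(x)\rangle)+\psi(-\langle a_j',\Pi(x)\rangle)\Big]\in[0,1].$$

We also use the *reference losses* $F_A(x)=g(A^\top\Pi(x))+Q(x)$ and $F_{A'}$, which is defined in the same way.

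**Lemma 1.** *(Regularity) There are absolute constants $L_0,\Delta_0,G_0$ such that $F$ and $F'$ are $L_0$-smooth with initial gap at most $\Delta_0J$, and $\rho$ is $(G_0/\sqrt J)$-Lipschitz. Moreover, $\|\nabla^2(\rho^2)\|\le C/J$ and $\sup_x\|\nabla F(x)-\nabla F'(x)\|\le C\delta_0$.*

**Lemma 2.** *(What each client sees) On the open set $O=\{x:\|B^\top\Pi(x)\|<\eta\}$, we have $F=F_A$ and $\rho=0$. On the open set $O'=\{x:\|B'^\top\Pi(x)\|<\eta\}$, we have $F'=F_{A'}$.*

**Lemma 3.** *(Stationary points) If $\|\nabla F_{A'}(x)\|\le1/4$, then $\rho(x)=1$.*

*Proof of Theorem 1.* Write $\Lambda=\log(dN)$ and choose

$$J=\min\big\{\lfloor c_1\kappa\rfloor,\ \lceil\log_2(d/\Lambda)\rceil\big\},\qquad \eta=\max\big\{2^{-J},\ C_2\sqrt{J\Lambda/d}\big\}.$$

The absolute constants $c_1,C_2$ are fixed below. If $\kappa$ is large enough and $\Lambda/d$ is small enough, then $J\ge7$, $\eta\le1/100$ and $d\ge4(T+1)$. For the bound on $\eta$, note that $u\lceil\log_2(1/u)\rceil\to0$ as $u\to0$. We also have $T\le C\Lambda$ and

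$$\delta_0\le C\max\{e^{-c\kappa},\sqrt{\Lambda/d}\}.\tag{1}$$

*Scaling.* Let $r=\max\{4L_0\epsilon/L,\ G_0/(G\sqrt J)\}$. Give the two clients the objectives

$$\frac{Lr^2}{L_0}F(\theta/r)\qquad\text{and}\qquad\frac{Lr^2}{L_0}F'(\theta/r),$$

and the common table $\mathsf T(\rho(\theta/r))$. By Lemma 1, the objectives are $L$-smooth and the table is $G$-Lipschitz. The initial gap is at most

$$\frac{Lr^2}{L_0}\Delta_0J\le C\max\Big\{\frac{J\epsilon^2}{L},\frac L{G^2}\Big\}\le\Delta,$$

provided that $c_1$ is small and $G\ge C\sqrt{L/\Delta}$. The gradient gap is at most $C(Lr/L_0)\delta_0$, which is at most $\zeta_0$ by (1). The scaled $\rho^2$ has Hessian at most $C/(Jr^2)\le CG^2$, as stated in Remark 1.

An $\epsilon$-stationary point of a scaled objective corresponds to a point with normalized gradient at most $\epsilon L_0/(Lr)\le1/4$. We work in normalized units from now on.

*Hiding.* Draw $(A,B)$ uniformly among orthonormal frames, independently of the seed. Run the rule on the reference pair $(F_A,\mathsf T(0))$. Its queries and its output form at most $N+1$ points, which depend only on $A$ and the seed. Given these, $B$ is a uniform frame in the orthogonal complement of $A$, and this complement has dimension at least $d/2$.

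We use the concentration of random projections [Vershynin, 2018, Section 5.3]. If $U$ is a uniform $k$-frame in $\mathbb R^m$ and $y$ is fixed, then for $u\ge0$,

$$\mathbb P\big[\|U^\top y\|>C\|y\|\sqrt{(k+u)/m}\big]\le2e^{-u}.$$

Apply this with $k=T+1$, $\|y\|\le2R$ and $u=\log(200(N+1))\le C\Lambda$. For $C_2$ large enough, all the points lie in $O$ with probability at least $0.99$.

On this event, Lemma 2 and induction over the queries show that the run on the true client $(F,\mathsf T(\rho))$ coincides with the reference run. Its output therefore has $\rho=0$.

The frame $(A',B')$ is also uniform, since it is $(A,B)$ times a fixed orthogonal matrix. The reference pair $(F_{A'},\mathsf T(\rho))$ depends only on $A'$. The same argument shows that, with probability at least $0.99$, the run on $(F',\mathsf T(\rho))$ coincides with its reference run and returns a point $x'\in O'$.

By validity, $\|\nabla F'(x')\|\le1/4$ with probability at least $0.99$. When both of these events hold, $\nabla F_{A'}(x')=\nabla F'(x')$ by Lemma 2, and $\rho(x')=1$ by Lemma 3.

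All three events hold with probability at least $0.97$ over the frame and the seed. Hence some fixed frame achieves this probability over the seed alone. ∎

#### B.1.2 Proof of Lemma 1

Fix $y$, and write $\xi=A^\top y$, $\xi'=A'^\top y$, $z=B^\top y$ and $z'=B'^\top y$. Let $w_j=|z_j|+|z_j'|$, so that $\|w\|\le\sqrt2\,h$. The rotation in the $j$-th plane gives

$$\sin\delta_j\,\xi_j=\cos\delta_j\,z_j-z_j',\qquad \sin\delta_j\,\xi_j'=z_j-\cos\delta_j\,z_j',\qquad \xi_j'-\xi_j=\tan(\delta_j/2)(z_j+z_j').$$

Since $0<\delta_j\le\pi/2$, it follows that

$$\delta_j\max\{|\xi_j|,|\xi_j'|\}\le2w_j,\qquad|\xi_j'-\xi_j|\le\delta_jw_j.\tag{2}$$

*The two chains agree to second order.* Let $\tilde\xi$ lie on the segment from $\xi$ to $\xi'$. We have $\delta_1=\sqrt T\delta_0$, and $\delta_j\le2\delta_{j-1}$ for $j\ge2$. So (g3) and (2) give

$$\delta_j|\partial_jg(\tilde\xi)|\le C(w_{j-1}+w_j)\qquad(j\ge1).$$

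For $j=0$, (g1) gives $\delta_0|\partial_0g(\tilde\xi)|\le C\eta$. Therefore

$$\Big(\sum_j\delta_j^2\,\partial_jg(\tilde\xi)^2\Big)^{1/2}\le C(h+\eta).\tag{3}$$

The mean value theorem, (2), (3) and the Cauchy–Schwarz inequality yield

$$|D|\le C(h+\eta)h.\tag{4}$$

The vectors $a_j'-a_j$ are mutually orthogonal and have norms at most $\delta_j$. By (g1), (2) and (3),

$$\|\nabla D\|\le\|\nabla g(\xi')-\nabla g(\xi)\|+\|(A'-A)\nabla g(\xi)\|\le C(h+\eta).\tag{5}$$

Also $\|\nabla^2D\|\le C$ by (g1).

*Smoothness.* The derivatives of $\omega$ and $\chi$ vanish unless $h^2\ge10\eta^2$. In that region their gradients are at most $C/h$, and their Hessians are at most $C/h^2$. This follows from the chain rule, because $\|B^\top y\|^2$ and $h^2$ are quadratic forms with values at most $h^2$, gradients at most $Ch$ and Hessians at most $C$.

The product rule with (4) and (5) now gives

$$\|\nabla^2H\|,\ \|\nabla^2H'\|\le C,\qquad \|\nabla H\|,\ \|\nabla H'\|\le C(\sqrt T+h).$$

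On the range of $\Pi$, the gradient bound is at most $CR$. The second derivative of $\Pi$ is at most $C/R$, so $H\circ\Pi$ and $H'\circ\Pi$ are $C$-smooth. The function $Q$ is $1$-smooth, since it is half the squared distance to a ball.

We have $|H|,|H'|\le CT$, $Q\ge0$ and $Q(0)=0$. So the initial gaps are at most $CT$.

As a function of $y=\Pi(x)$, the correlation $\rho$ has gradient at most $C/\sqrt J$ and Hessian at most $C/J$. Composition with $\Pi$ preserves these orders, which proves the claims about $\rho$.

*Closeness.* The difference $H'-H=(1-\omega)D$ is supported in the open set $\{h<5\eta\}$. On this set, (2) gives $\delta_j\max\{|\xi_j|,|\xi_j'|\}\le15\eta$. Since $\sqrt T\delta_0=100\eta$ and $\delta_j\ge100\eta$ for $j\ge1$, every $|\bar\xi_j|$ and $|\bar\xi_j'|$ is at most $0.15$.

All the factors $\psi$ in $g$ therefore vanish, and $\Phi$ is affine with slope one at $\bar\xi_0$ and $\bar\xi_0'$. So on this set,

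$$D=\xi_0-\xi_0'=\langle a_0-a_0',y\rangle .$$

Hence $\|\nabla D\|\le\delta_0$, and $|D|\le C\delta_0\eta$ by (2). Since $\|\nabla\omega\|\le C/\eta$, we obtain $\|\nabla(H'-H)\|\le C\delta_0$ everywhere. The map $\Pi$ is $1$-Lipschitz, so the same bound holds for $F'-F$. ∎

#### B.1.3 Proof of Lemma 2

Let $y=\Pi(x)$ satisfy $\|B^\top y\|<\eta$. If $h^2\le10\eta^2$, then $\omega=0$. Otherwise $\|B^\top y\|^2/h^2<1/10$, and the second factor of $\chi$ vanishes. In both cases $\chi=0$, so $F=F_A$. For $j>J$ we have $|\langle a_j',y\rangle|=|\langle b_j,y\rangle|<1/2$, so $\rho=0$.

Now let $\|B'^\top y\|<\eta$. If $h^2\le10\eta^2$, then $\chi=\omega=0$. Otherwise $\|B^\top y\|^2/h^2>9/10$, and $\chi=\omega$. In both cases $\chi+1-\omega=1$. Thus $H'(y)=g(A'^\top y)$ and $F'=F_{A'}$. ∎

#### B.1.4 Proof of Lemma 3

Suppose $\|x\|\ge R$. Then $\|\nabla Q(x)\|\ge R/2$, while the other term of $F_{A'}$ has gradient at most $C\sqrt T$, with $C$ independent of $C_1$. For large $C_1$, the total gradient exceeds $1/4$. So we may assume $\|x\|<R$.

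With $\xi=A'^\top x$, we then have

$$\nabla F_{A'}(x)=A'\nabla g(\xi)+\mu x,$$

where $\mu\ge0$, and $\mu=0$ unless $\|x\|>R/2$.

Let $x_{\rm in}=\sum_{j:|\bar\xi_j|<2}\xi_ja_j'$ and $x_{\rm out}=x-x_{\rm in}$. Then $\|x_{\rm in}\|^2\le8T$. By (g2), $x_{\rm out}$ is orthogonal to $A'\nabla g(\xi)$, and it is also orthogonal to $x_{\rm in}$. Taking the inner product of the gradient with $x_{\rm out}$ gives $\mu\|x_{\rm out}\|\le1/4$.

If $\mu>0$, then $\|x_{\rm out}\|\ge R/2-\sqrt{8T}\ge\sqrt T$. So in all cases $\mu\sqrt T\le1/4$.

Suppose some index has $|\bar\xi_j|<1$, and take the first one. Then $|\xi_j|\le\sqrt T$, and (g4) gives

$$\langle a_j',\nabla F_{A'}(x)\rangle\le-1+\mu\sqrt T\le-3/4,$$

which is a contradiction. Hence $|\xi_j|\ge1$ for all $j\ge1$, and $\rho(x)=1$. ∎

#### B.1.5 Proof of Corollary 1

(i) Let every responding client be the first client of Theorem 1. Let the straggler be either the first client or the second. The server has the same information in these two federations, so it gives the same estimate.

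On the event of Theorem 1, the global table is $\mathsf T(0)$ in one federation and $\mathsf T(\gamma)$ in the other. Whenever this event occurs, the estimate errs by at least $\gamma/2$ in at least one of them. One of the two federations therefore has error probability at least $0.97/2$.

(ii) Let $m=\lceil\zeta_0/\zeta\rceil\le2\zeta_0/\zeta$. Consider the objectives $(1-i/m)F+(i/m)F'$ for $i=0,\dots,m$, where $F,F'$ are the objectives from Theorem 1, all with the same table. Each defines a client, and consecutive clients are $(\zeta,0)$-close. By the triangle inequality, some consecutive pair has expected difference in $\rho$ at least $0.97/m$. ∎

### B.2 PROOFS FOR SECTION 4.3.2

#### B.2.1 Proof of Theorem 2

Primes refer to the second of two $(\zeta,\beta)$-close clients. Let $P,P'$ be the laws of one kept point in step 1 of Algorithm 1. We use two lemmas.

**Lemma 4.** *(Rare events stay findable) We have $P(\|\nabla F\|\le\epsilon/2)\ge1/2$. For every measurable $E$ with $P(E)>0$,*

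$$\sqrt{\log(1/P'(E))}\le\sqrt{\log(1/P(E))}+23\sqrt{\kappa d}\,\zeta/\epsilon .$$

**Lemma 5.** *(Shared selection) Let $s,s':\mathcal Y\to[1/2,1]$ both have minimum $1/2$, and suppose $\|s-s'\|_\infty\le\nu$. Let $\hat v,\hat v'$ be chosen from them by step 3, with the same exponentials. Then*

$$\mathbb P[s(\hat v)=1]\le\alpha/100,\qquad\mathbb P[\hat v\ne\hat v']\le2\tau\nu .$$

*Proof of Theorem 2.*

**(a)** Run gradient descent with step $1/L$. Stop at an index drawn from the shared seed, uniformly in $\{0,\dots,\lceil200\kappa\rceil-1\}$. Each step lowers $F$ by at least $\|\nabla F\|^2/(2L)$. So at most $2\kappa$ iterates have gradient norm above $\epsilon$, and the rule is valid.

The iterates of the two clients satisfy

$$\|\theta_{j+1}-\theta_{j+1}'\|\le2\|\theta_j-\theta_j'\|+\zeta/L .$$

The tables at the outputs therefore differ by at most $\beta+(G\zeta/L)2^{200\kappa}\le\alpha$.

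**(b)** We have $|\mathcal Y|\le e^{2\ell}$ and $\tau\le C\ell$. The assumption on $N$ gives $n\ge\sqrt N\ge e^{C'\ell}$, for an absolute constant $C'$ that we may take as large as needed. Put $u=2n^{-1/12}$. Then

$$n^{-1/16}\le\frac1{4|\mathcal Y|},\qquad 2|\mathcal Y|e^{-2n^{1/3}}\le\frac\alpha{100},\qquad 2u\le\frac\alpha{8\tau}.\tag{6}$$

For fixed $v$, the sets $W(v,t)$ increase with $t$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that the empirical distribution function of $n$ independent copies of a real variable has uniform error above $a$ with probability at most $2e^{-2na^2}$. By a union bound and (6), with probability at least $1-\alpha/100$,

$$|\widehat P(W(v,t))-P(W(v,t))|\le n^{-1/3}\qquad\text{for all }v,t.\tag{7}$$

Condition on kept points for which (7) holds for both clients. The exponentials are independent of these points.

*The minimum score is $1/2$.* The sets $W(v,1/2)$ cover $\{\|\nabla F\|\le\epsilon/2\}$. By Lemma 4, one of them has $P$-measure at least $1/(2|\mathcal Y|)\ge2n^{-1/16}$. By (7), its empirical measure is at least $n^{-1/16}$, so its score is $1/2$. The same holds for the second client.

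*The scores are close.* For $t\in[1/2,1]$ we have $(t+u)^2\ge t^2+u$. Since $\log n\ge4$ and $u\le1$,

$$n^{-(t+u)^2/4}\le n^{-t^2/4}(1-u/2)\le n^{-t^2/4}-n^{-1/3}.\tag{8}$$

Define

$$\nu_0=\max\Big\{\frac\zeta\epsilon,\ \frac{2\beta}\alpha,\ \frac{46\zeta}{\epsilon}\sqrt{\frac{\kappa d}{\log n}}\Big\}.$$

Suppose that $t\ge1/2$, that $t+\nu_0+2u<1$, and that $\widehat P(W(v,t))\ge n^{-t^2/4}$. By (7) and (8),

$$P(W(v,t))\ge n^{-(t+u)^2/4}.$$

Closeness gives $W(v,t)\subseteq W'(v,t+\nu_0)$. Lemma 4 then yields

$$P'(W'(v,t+\nu_0))\ge n^{-(t+u+\nu_0)^2/4}.$$

Applying (7) and (8) to the second client, and using monotonicity in $t$, we get

$$\widehat P'(W'(v,t+\nu_0+2u))\ge n^{-(t+\nu_0+2u)^2/4}.$$

Hence $s'(v)\le s(v)+\nu_0+2u$ whenever the right side is below $1$. The inequality is trivial otherwise. By symmetry, $\|s-s'\|_\infty\le\nu_0+2u$. The assumptions on $\zeta$ and $\beta$ give $\nu_0\le\alpha/(8\tau)$, so by (6),

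$$\|s-s'\|_\infty\le\alpha/(4\tau).$$

*Conclusion.* If $s(\hat v)<1$, some kept point lies in $W(\hat v,1)$, and the output is $\epsilon$-stationary. By (7) and Lemma 5, this fails with probability at most $\alpha/50$. So the rule is valid.

If both clients succeed in this sense and $\hat v=\hat v'$, both tables are within $\alpha/2$ of the same grid point. By Lemma 5, the total failure probability is at most $\alpha/25+\alpha/2\le\alpha$.

**(c)** Query a fixed $\epsilon/(4L)$-net $\mathcal X$ of the ball of radius $4\Delta/\epsilon$. The net can be chosen with at most $(1+32\kappa)^d$ points.

The function $F(\theta)+(\epsilon/4)\|\theta\|$ has a minimizer. Comparison with $\theta=0$ shows that the minimizer lies in the ball, and optimality gives $\|\nabla F\|\le\epsilon/4$ there. Some point of $\mathcal X$ therefore has $\|\nabla F\|\le\epsilon/2$.

Use steps 3 and 4 of Algorithm 1, with $\mathcal X$ as the set of kept points and with the score

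$$s(v)=\min\big\{1,\ \inf\{t\ge\tfrac12:\mathcal X\cap W(v,t)\neq\emptyset\}\big\}.$$

This score has minimum $1/2$. Closeness gives $\|s-s'\|_\infty\le\max\{\zeta/\epsilon,2\beta/\alpha\}\le\alpha/(4\tau)$. The conclusion follows as in (b). ∎

#### B.2.2 Proof of Lemma 4

Let $e_j$ be the noise added at step $j$. By smoothness,

$$F(\theta_{j+1})\le F(\theta_j)-\frac{\|\nabla F(\theta_j)\|^2}{2L}+\frac L2\|e_j\|^2 .$$

Sum over $j=0,\dots,M$, extending the run by one step for the analysis, and take expectations:

$$\frac1M\sum_{j=1}^M\mathbb E\|\nabla F(\theta_j)\|^2\le\frac{2L\Delta}M+\frac{M+1}M\cdot\frac{\epsilon^2}{16}\le\frac{\epsilon^2}8 .$$

Markov's inequality gives the first claim.

For the second claim we may assume $\zeta>0$. From any common point, the next iterates of the two clients are Gaussians with covariance $\sigma^2I$, and their means are at most $\zeta/L$ apart. Their Rényi divergence of order $a>1$ is at most $a\zeta^2/(2L^2\sigma^2)$.

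Such bounds add under adaptive composition and survive post-processing [Bun and Steinke, 2016]. So the divergence of order $a$ between $P$ and $P'$ is at most $am$, where

$$m=8Md\,\zeta^2/\epsilon^2\le23^2\,\kappa d\,\zeta^2/\epsilon^2 .$$

Hölder's inequality gives

$$P(E)\le\big(e^{am}P'(E)\big)^{1-1/a}.$$

In particular $P'(E)>0$. Let $b=\log(1/P'(E))$. If $b\le m$, the claim is immediate. Otherwise take $a=\sqrt{b/m}$, which gives $\log(1/P(E))\ge(\sqrt b-\sqrt m)^2$. ∎

#### B.2.3 Proof of Lemma 5

Let $w_v=e^{-\tau s(v)}$. The variables $E_v/w_v$ are independent exponentials with rates $w_v$, and step 3 selects the smallest. So $\mathbb P[\hat v=v]=w_v/\sum_{v'}w_{v'}$, and

$$\mathbb P[s(\hat v)=1]\le|\mathcal Y|e^{-\tau/2}=\alpha/100 .$$

If $v$ wins for $s$ by an additive margin greater than $2\tau\nu$, then it also wins for $s'$. Summing the probabilities of these disjoint events gives

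$$\mathbb P[\hat v=\hat v']\ge\sum_v\frac{w_v}{w_v+e^{2\tau\nu}\sum_{v'\ne v}w_{v'}}\ge e^{-2\tau\nu}\ge1-2\tau\nu .\qquad∎$$

### B.3 PROOF FOR SECTION 4.4

*Proof of Corollary 2.* With $q=4$, $\alpha=1/10$ and $G=L/\epsilon$, the quantity $\ell$ is an absolute constant. The first claim and the upper bounds follow from the three parts of Theorem 2.

For the lower bound, note that $G\ge C\sqrt{L/\Delta}$ because $\kappa$ is large. Suppose $\log(dN)\le c'd\zeta^2/\epsilon^2$, for a small enough absolute constant $c'$. Then Theorem 1 applies. Its $\zeta_0$ is at most $\zeta$, because $\zeta/\epsilon\ge Ce^{-c\kappa}$.

So every valid $N$-query rule returns the tables $\mathsf T(0)$ and $\mathsf T(1)$ on some $(\zeta,0)$-close pair, with probability at least $0.97$. These tables differ by $1/4$ in $\ell_\infty$, and the rule is not $(\zeta,0,1/10)$-predictable. Hence $\log(dN^*(\zeta))>c'd\zeta^2/\epsilon^2$.

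The bounds in Remark 4 follow from the same two theorems, since $\log(dN)\le2\log N$ when $N\ge d$. ∎
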